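\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Nonlinear Acceleration Keeps the Chebyshev Rate\\ under Fixed Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online regularized nonlinear acceleration (RNA) extrapolates the iterates of a fixed-point method and feeds the result back at every step. Scieur, Oyallon, d'Aspremont and Bach proved an optimal rate when the regularization is zero or tends to zero. Their bound, like its later refinements, loses this rate when the extrapolation weights are kept small. We show that the online scheme with full memory does not lose it. On symmetric problems with inverse condition number $\kappa$, RNA with a fixed penalty satisfies the exact Chebyshev bound, up to an additive term of sharp order. Under arbitrary perturbations $E$, a suitable penalty gives a near-Chebyshev rate and a stability term $O(\|E\|/(\beta\kappa\sqrt N))$ after $N$ steps with mixing parameter $\beta$. No choice of penalty improves this order. The constrained variant, with weights of norm at most two, halves the residual in $O(\kappa^{-1/2}\log(1/\kappa))$ steps without any tuning. We also obtain a non-asymptotic local rate for smooth strongly convex functions.
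\end{abstract}

\section{Introduction}

Many optimization algorithms repeat a simple map $g$ until they reach a fixed point $x^*$. The basic example is the gradient step $g(y)=y-\nabla f(y)/L$ on an $L$-smooth and $\mu$-strongly convex function. With $\kappa=\mu/L$, its linearization at $x^*$ is
\begin{equation}\label{eq:G}
y\mapsto x^*+G(y-x^*),\qquad G=G^T,\qquad 0\preceq G\preceq(1-\kappa)I,\qquad 0<\kappa<1 .
\end{equation}
Plain iteration contracts the error by $1-\kappa$ per step. The best possible factor, obtained from Chebyshev polynomials \cite{GV}, is
\[
\rho=\frac{1-\sqrt\kappa}{1+\sqrt\kappa}.
\]

Anderson acceleration \cite{And} aims for this rate without knowing $\kappa$. It combines past iterates with weights $c$ that minimize the combined residual. Large weights amplify errors, so regularized nonlinear acceleration (RNA) \cite{SAB} penalizes $\|c\|^2$, and constrained nonlinear acceleration (CNA) imposes $\|c\|\le C$.

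Scieur, Oyallon, d'Aspremont and Bach \cite{SOAB} proposed running these methods \emph{online}, with each extrapolated point used as the next iterate. They prove two main bounds. Without regularization or perturbations, the residual decreases at the rate $\rho$ \cite[Theorem~2.3]{SOAB}. With a constraint and a matrix of perturbations $E_N$, it is bounded, up to a factor depending on the mixing parameter, by
\begin{equation}\label{eq:old}
\underbrace{\mathcal C_N(C)\,\|r_0\|}_{\text{acceleration}}+\underbrace{C\,(\|P_N\|+\|E_N\|)}_{\text{stability}},
\qquad
\mathcal C_N(C)=\min_{\substack{\deg p\le N,\ p(1)=1\\ \|p\|_2\le C}}\ \max_{[0,1-\kappa]}|p|
\end{equation}
\cite[Theorem~3.2]{SOAB}. Here $r_0$ is the first residual, $\|p\|_2$ is the norm of the monomial coefficients, and $P_N$ collects the propagated errors.

Both terms are problematic. The Chebyshev polynomial has exponentially large coefficients, and for moderate $C$ the acceleration term needs almost $1/\kappa$ steps to reach $1/2$ (see Section~\ref{sec:cna}). The bound on $\|P_N\|$ is $\|E_N\|/\kappa$ for plain gradient descent, but for online iterates it involves products of the norms of $N$ weight matrices. Accordingly, the optimal rate is recovered only in the limit of vanishing regularization. Two questions remain.
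\begin{enumerate}
\item Does online extrapolation still accelerate under a fixed penalty, or with weights bounded by a small constant?
\item How large is its stability term?
\end{enumerate}

\paragraph{Contributions.} We answer both questions for the online schemes with full memory and no restarts.
\begin{itemize}
\item Theorem~\ref{thm:main} replaces the constrained Chebyshev value in \eqref{eq:old} by the \emph{unconstrained} one. For a constant penalty $\eta$ and a mixing parameter $2\le\beta\le1/(2\kappa)$, the price of regularization is additive and decays like $\sqrt{\eta/(\beta\kappa N)}$. Under perturbations, we get any fixed fraction of the Chebyshev exponent together with a stability term $O(\|E_N\|/(\beta\kappa\sqrt N))$. In \eqref{eq:old}, the first property requires exponentially large $C$, while the factor $1/\sqrt N$ requires weights as small as those of plain averaging.
\item Proposition~\ref{prop:lower} shows that these two orders are sharp for online RNA. Its lower bound on the stability term holds for every choice of penalties.
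\item Theorem~\ref{thm:cna} shows that online CNA with any radius $C\ge2$ has the optimal complexity up to one factor $\log(1/\kappa)$. It needs neither $\kappa$ nor the noise level.
\item Theorem~\ref{thm:smooth} gives a near-Chebyshev rate on smooth strongly convex functions, for all $N$ and a fixed regularization parameter, in a region whose size is polynomial in $\kappa$.
\end{itemize}
These results use the feedback in the online scheme and the symmetry of $G$. They do not cover offline post-processing or sliding windows. Numerical constants are not optimized.

\subsection{Related work}

The closest work is by Barr\'e, Taylor and d'Aspremont \cite{BTA}, who bound the $\ell_1$ version of $\mathcal C_N(C)$ explicitly and deduce non-asymptotic rates for restarted extrapolation. Their bound reaches the Chebyshev value at a radius of order $(3+2\sqrt2)^N$ when $\kappa\to0$. The analyses in \cite{SAB,BSA,AST} also rest on polynomials with controlled coefficients. De Sterck, He and Krzysik \cite{DHK} report experiments in which regularization cancels the benefit of acceleration.

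Without regularization, full-memory Anderson acceleration on linear problems is essentially GMRES \cite{WN}. For sliding windows, Garner, Lerman and Zhang \cite{GLZ} and Lerman and Zhang \cite{LZ} prove that bounded weights improve on the factor $1-\kappa$, but their bounds do not give a gain of order $\sqrt\kappa$. Toth et al.\ \cite{Toth} study inexact evaluations, assuming bounded weights, and obtain rates comparable to plain iteration. Global results for general nonlinear problems use modified methods \cite{Sci}, since the unmodified one can diverge \cite{QLD}.

For methods with coefficients computed in advance from $\mu$, $L$ and $N$, Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT} find the exact optimal noise sensitivity of $\|x_N-x^*\|$ among realizations of the Chebyshev polynomial, under a Frobenius bound on $E_N$. At $\beta=1/(2\kappa)$, our stability term implies the same order, with worse constants. It controls the residual and involves only the spectral norm of $E_N$.

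Several of our tools have known origins. Conjugacy of residuals without regularization goes back to Stiefel \cite{Sti}. Rates for conjugate gradients are derived from orthogonality relations or potentials in \cite{KV,DT}. Splitting a run into a fast phase and an averaging phase is familiar from stochastic optimization \cite{AFGO}, although here the split occurs only in the proof. To our knowledge, the regularized conjugacy relation of Proposition~\ref{prop:conj} and the potential built on it are new.

\section{Online Nonlinear Acceleration}

Norms $\|\cdot\|$ are Euclidean for vectors and spectral for matrices. Let $A=I-G$, with $G$ as in \eqref{eq:G}. At a point $y_k$ we observe the residual
\[
r_k=y_k-g(y_k)=A(y_k-x^*)+e_k .
\]
The perturbation $e_k$ is arbitrary and may depend on the whole run. We write $R_k=[r_0,\dots,r_k]$ and $E_k=[e_0,\dots,e_k]$.

Weight vectors $c=(c[0],c[1],\dots)$ are padded with zeros, so we can write $Rc=\sum_jc[j]r_j$, and likewise $Ec$ and $Yc=\sum_jc[j]y_j$. The coordinate vectors are $\delta_0,\delta_1,\dots$. Given scales $s_j>0$, we set
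\[
(c,c')=\sum_js_j^2\,c[j]\,c'[j],\qquad |c|^2=(c,c).
\]
We take $s_j=1$ everywhere except in Section~\ref{sec:smooth}, but the results of the present section hold for any scales.

\begin{center}
\fbox{\parbox{0.93\linewidth}{
\textbf{Online RNA.} Data: a point $y_0$, mixing $\beta>0$, penalties $\eta_k$. For $k=0,1,\dots$
\begin{enumerate}
\item Observe $r_k$.
\item Let $c_k$ minimize $\|Rc\|^2+\eta_k|c|^2$ over $c\in\mathbb R^{k+1}$ with $\one^Tc=1$.
\item Set $\bar y_k=Yc_k$, \ $z_k=Rc_k$ \ and \ $y_{k+1}=\bar y_k-\beta z_k$.
\end{enumerate}
\textbf{Online CNA.} In step 2, minimize $\|Rc\|$ subject to $\one^Tc=1$ and $\|c\|\le C$.
}}
\end{center}

The normalization used in \cite{SOAB} is $\eta_k=\lambda\|R_k\|^2$. We write $B=\beta A$ and
\[
v_k^2=\|z_k\|^2+\eta_k|c_k|^2,\qquad w_k=c_k-\delta_{k+1}.
\]
Since $\one^Tc_k=1$, step 3 gives
\begin{equation}\label{eq:res}
A(\bar y_k-x^*)=z_k-Ec_k,\qquad A(y_{k+1}-x^*)=(I-B)z_k-Ec_k,\qquad r_{k+1}=(I-B)z_k-Ew_k .
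\end{equation}

\subsection{Conjugacy with Regularization}

For $\eta_k=0$ and $E=0$, the vectors $z_k$ are $B$-orthogonal. The next proposition shows that this property survives regularization once $z_k$ is paired with $w_k$.

\begin{proposition}\label{prop:conj}
Let $\eta_k\ge0$ and let $c_k$ be any minimizer in step 2 of online RNA. Then
\begin{align}
\ip{z_k}{z_j}+\eta_k(c_k,c_j)&=v_k^2 &&(j\le k),\label{eq:gram}\\
\ip{z_k}{Bz_j}+\eta_k(w_k,w_j)&=-\ip{z_k}{Ew_j} &&(j<k).\label{eq:conj}
\end{align}
\end{proposition}

\begin{proof}
By optimality of $c_k$, the linear form $c\mapsto\ip{z_k}{Rc}+\eta_k(c_k,c)$ on $\mathbb R^{k+1}$ is a multiple of $\one^Tc$. Evaluating at $c_k$ shows that the multiple is $v_k^2$. Taking $c=c_j$ gives \eqref{eq:gram}.

For $j<k$, the vector $w_j$ lies in $\mathbb R^{k+1}$ and sums to zero, so $\ip{z_k}{Rw_j}+\eta_k(c_k,w_j)=0$. By \eqref{eq:res}, $Rw_j=z_j-r_{j+1}=Bz_j+Ew_j$. Finally $(c_k,w_j)=(w_k,w_j)$, because $w_j[k+1]=0$.
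\end{proof}

\subsection{A Potential Function}

Fix $\ell$ and $u$ such that
\begin{equation}\label{eq:lu}
\ell I\preceq B\preceq uI,\qquad 0<\ell<1<u .
\end{equation}
When $1<\beta<1/\kappa$, we can take $\ell=\beta\kappa$ and $u=\beta$. Define
\[
q=\frac\ell u,\qquad \xi=\frac{1+q}{1-q},\qquad \gamma=\frac2{1-\ell}+\frac{u+1}{u-1},\qquad h=\frac\gamma{u-\ell}.
\]
We consider a horizon $N$ and a number $\zeta\ge0$ such that
\begin{equation}\label{eq:zeta}
0<\eta_0\le\dots\le\eta_N,\qquad \|Ec\|\le\zeta\sqrt{\eta_k}\,|c|\quad\text{for all }k\le N,\ c\in\mathbb R^{k+1},
\end{equation}
and we set $\nu=\zeta\sqrt h$. By \eqref{eq:res} and the Cauchy--Schwarz inequality, $v_k$ controls the true residuals for $k\le N$:
\begin{equation}\label{eq:true}
\|A(\bar y_k-x^*)\|\le\sqrt{1+\zeta^2}\;v_k,\qquad \|A(y_{k+1}-x^*)\|\le\sqrt{\|I-B\|^2+\zeta^2}\;v_k .
\end{equation}
It is therefore enough to bound
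\[
\phi_k=\frac{v_k^2}{\eta_k}=\min\Big\{\frac{\|Rc\|^2}{\eta_k}+|c|^2:\ c\in\mathbb R^{k+1},\ \one^Tc=1\Big\}.
\]
This sequence is nonincreasing, since both $\eta_k$ and the feasible set grow with $k$.

Let $a_0,a_1,\dots\ge0$ be free multipliers, used only in the analysis. We form the plain and alternating sums
\[
z_k^\pm=a_kz_k\pm z_{k-1}^\pm,\qquad c_k^\pm=a_kc_k\pm c_{k-1}^\pm,\qquad w_k^\pm=a_kw_k\pm w_{k-1}^\pm,\qquad S_k^\pm=a_k\pm S_{k-1}^\pm,
\]
all equal to zero at $k=-1$. The plain sums test the lower bound in \eqref{eq:lu}, and the alternating sums test the upper bound. Let
\begin{equation}\label{eq:b}
b_k=\frac{\ell S_{k-1}^++uS_{k-1}^-}{u-\ell}=\xi\,(a_{k-1}+a_{k-3}+\cdots)-(a_{k-2}+a_{k-4}+\cdots).
\end{equation}

\begin{proposition}\label{prop:pot}
Assume \eqref{eq:lu} and \eqref{eq:zeta}. There are numbers $\Phi_k\ge0$, with $\Phi_{-1}=0$, such that $\Phi_k$ depends only on the run and on $a_0,\dots,a_k$, and for $0\le k\le N$,
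\begin{equation}\label{eq:pot}
\Phi_k\le\Phi_{k-1}+2\nu a_k\sqrt{\phi_k\Phi_{k-1}}+a_k(a_k-2b_k)\,\phi_k+h\,a_k^2s_{k+1}^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\Omega_k=\sum_{j\le k}a_j^2s_{j+1}^2$ and
\begin{align*}
U_k&=\ip{z_k^+}{(B-\ell I)z_k^+}+\ip{z_k^-}{(uI-B)z_k^-},\\
V_k&=|w_k^+|^2-\ell|c_k^+|^2+u|c_k^-|^2-|w_k^-|^2+\gamma\,\Omega_k .
\end{align*}
We define $\Phi_k=(U_k/\eta_k+V_k)/(u-\ell)$.

\emph{Nonnegativity.} We have $U_k\ge0$ by \eqref{eq:lu}. The vectors $c_j-w_j=\delta_{j+1}$ are mutually orthogonal, so $|c_k^\pm-w_k^\pm|^2=\Omega_k$. The inequality $|x+x'|^2\le(1+t)|x|^2+(1+1/t)|x'|^2$, with $t=\frac{1-\ell}{2\ell}$ and then $t=\frac{u-1}2$, gives
\[
\ell|c_k^+|^2\le\frac{1+\ell}2|w_k^+|^2+\frac{\ell(1+\ell)}{1-\ell}\Omega_k,\qquad
\frac{2u}{u+1}|w_k^-|^2\le u|c_k^-|^2+\frac{2u}{u-1}\Omega_k .
\]
Since $\gamma-\frac{\ell(1+\ell)}{1-\ell}-\frac{2u}{u-1}=1+\ell>0$, we obtain
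\begin{equation}\label{eq:V}
V_k\ge\frac{1-\ell}2|w_k^+|^2+\frac{u-1}{u+1}|w_k^-|^2\ge\frac1\gamma\,|w_k^++w_k^-|^2,
\end{equation}
where the last step is the Cauchy--Schwarz inequality. Hence $\Phi_k\ge0$.

\emph{Increment.} Expanding the squares gives
\begin{align*}
U_k-U_{k-1}&=(u-\ell)a_k^2\|z_k\|^2-2a_k\ip{z_k}{\ell z_{k-1}^++uz_{k-1}^-}+2a_k\ip{z_k}{B(z_{k-1}^++z_{k-1}^-)},\\
V_k-V_{k-1}&=(u-\ell)a_k^2|c_k|^2-2a_k(c_k,\ell c_{k-1}^++uc_{k-1}^-)+2a_k(w_k,w_{k-1}^++w_{k-1}^-)+\gamma a_k^2s_{k+1}^2 .
\end{align*}
Divide the first line by $\eta_k$ and add the second. We apply \eqref{eq:gram} to the first two pairs of terms and \eqref{eq:conj} to the third pair, which yields
\[
\frac{U_k-U_{k-1}}{\eta_k}+V_k-V_{k-1}=(u-\ell)\,a_k(a_k-2b_k)\phi_k+\gamma a_k^2s_{k+1}^2-\frac{2a_k}{\eta_k}\ip{z_k}{E(w_{k-1}^++w_{k-1}^-)} .
\]
The vector $w_{k-1}^++w_{k-1}^-$ lies in $\mathbb R^{k+1}$. By \eqref{eq:zeta} and \eqref{eq:V}, the last term is at most
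\[
2a_k\sqrt{\phi_k}\;\zeta\sqrt{\gamma V_{k-1}}\le2(u-\ell)\,\nu a_k\sqrt{\phi_k\Phi_{k-1}} .
\]
To conclude, use $U_{k-1}/\eta_k\le U_{k-1}/\eta_{k-1}$ when $k\ge1$, and divide by $u-\ell$.
\end{proof}

\subsection{Chebyshev Multipliers}

Let $T_k$ be the value at $\xi$ of the Chebyshev polynomial of degree $k$, so that $T_0=1$, $T_1=\xi$ and $T_{k+1}=2\xi T_k-T_{k-1}$. With $\omega=\operatorname{artanh}\sqrt q\ge\sqrt q$, we have
\[
T_k=\cosh(2k\omega),\qquad e^{-2\omega}=\frac{1-\sqrt q}{1+\sqrt q}.
\]

\begin{proposition}\label{prop:cheb}
Assume \eqref{eq:lu} and \eqref{eq:zeta}. Take $a_0=1$ and $a_k=2T_k$ for $k\ge1$, and let $\chi_k=T_k\sqrt{\phi_k}$. Then $\Phi_0\le\phi_0+hs_1^2$, and for $1\le k\le N$,
\begin{align}
\chi_k^2&\le\Phi_{k-1}+2\nu\chi_k\sqrt{\Phi_{k-1}}+hT_k^2s_{k+1}^2,\label{eq:A}\\
\Phi_k&\le\Phi_{k-1}+4\nu\chi_k\sqrt{\Phi_{k-1}}+4hT_k^2s_{k+1}^2.\label{eq:B}
\end{align}
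\end{proposition}

\begin{proof}
By \eqref{eq:b}, we have $b_0=0$, $b_1=\xi$, $b_2=2\xi^2-1$ and $b_{k+1}=\xi a_k-a_{k-1}+b_{k-1}$. By induction, $b_k=T_k$ for $k\ge1$. The bound on $\Phi_0$ and inequality \eqref{eq:B} are then instances of \eqref{eq:pot}. For \eqref{eq:A}, keep $a_0,\dots,a_{k-1}$ and replace $a_k$ by $T_k$. This changes neither $\Phi_{k-1}$ nor $b_k$, and the left side of \eqref{eq:pot} remains nonnegative.
\end{proof}

\section{Acceleration and Stability with Perturbations}

\subsection{Convergence Rate of Online RNA}

We can now prove the main result. It holds for every $\beta>0$ and every nondecreasing sequence of penalties.

\begin{theorem}\label{thm:main}
Run online RNA with $s_j=1$ and $0<\eta_0\le\dots\le\eta_N$. Let $\ell,u$ satisfy \eqref{eq:lu}, let $\zeta=\max_{k\le N}\|E_k\|/\sqrt{\eta_k}$, and assume $\nu=\zeta\sqrt h\le\sqrt q/4$. Then, for all integers $n,m\ge0$ with $n+m=N$,
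\[
v_N\le\underbrace{\frac{e^{2\nu n}}{T_n}\sqrt{\frac{\eta_N}{\eta_0}}\sqrt{\|r_0\|^2+\eta_0}}_{\textup{acceleration}}
+\underbrace{13\sqrt{\frac{h\,\eta_N}{qm+\sqrt q}}}_{\textup{stability}} .
\]
The residuals of $\bar y_N$ and $y_{N+1}$ are bounded in terms of $v_N$ by \eqref{eq:true}.
\end{theorem}

\begin{proof}
\emph{Step 1: Chebyshev multipliers.} We first show that
\begin{equation}\label{eq:phase1}
\phi_n\le\frac{e^{4\nu n}}{T_n^2}\,\phi_0+\frac{27h}{\sqrt q}.
\end{equation}
This is clear for $n=0$. For $k\ge1$, let $Q_k=\Phi_{k-1}+hT_k^2$, with $\Phi$ as in Proposition~\ref{prop:cheb}. By \eqref{eq:A}, $\chi_k^2\le Q_k+2\nu\chi_k\sqrt{Q_k}$, so
\[
\chi_k\le\big(\nu+\sqrt{1+\nu^2}\big)\sqrt{Q_k}\le e^\nu\sqrt{Q_k}.
\]
Then \eqref{eq:B} gives
\[
Q_{k+1}\le(1+4\nu e^\nu)Q_k+3hT_k^2+hT_{k+1}^2\le e^{4\nu}Q_k+4hT_{k+1}^2,
\]
and $Q_1\le\phi_0+4hT_1^2$. We unroll this recursion and use $T_k/T_n\le2e^{-2\omega(n-k)}$ to get
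\[
\phi_n\le\frac{e^{2\nu}Q_n}{T_n^2}\le\frac{e^{4\nu n}}{T_n^2}\,\phi_0+16he^{2\nu}\sum_{j\ge0}e^{-4(\omega-\nu)j}.
\]
Since $\nu\le\omega/4$, the sum is at most $1/(1-e^{-2\omega})\le1/\sqrt q$. Also $16e^{2\nu}\le16e^{1/2}<27$. This proves \eqref{eq:phase1}.

\emph{Step 2: constant multipliers.} Let $i\ge0$ and $p\ge1$ with $i+p\le N$. We show that
\begin{equation}\label{eq:phase2}
\sqrt{\phi_{i+p}}\le\Big(\frac14+\frac1{2p\sqrt q}\Big)\sqrt{\phi_i}+\sqrt{\frac h{qp}} .
\end{equation}
Apply Proposition~\ref{prop:pot} with $a_j=0$ for $j<i$, $a_i=1/2$, and $a_j=1$ for $j>i$. Then $\Phi_{i-1}=0$ and $\Phi_i\le(\phi_i+h)/4$. For $k\ge0$ we have $S_{i+k}^-=1/2$ and $S_{i+k}^+=k+1/2$. Hence $b_{i+k}=\frac12+\frac{k\ell}{u-\ell}\ge\frac12+kq$ for $k\ge1$. As $\phi_{i+k}\le\phi_i$, inequality \eqref{eq:pot} gives
\[
\Phi_{i+k}+2qk\,\phi_{i+k}\le\Phi_{i+k-1}+2\nu\sqrt{\phi_i\Phi_{i+k-1}}+h\qquad(1\le k\le p).
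\]
Let $\Psi_k=\Phi_{i+k}+2q\sum_{j=1}^kj\phi_{i+j}+(p-k)h$ for $0\le k\le p$. Then $\Psi_k\le\Psi_{k-1}+2\nu\sqrt{\phi_i\Psi_{k-1}}$, and so $\sqrt{\Psi_p}\le\sqrt{\Psi_0}+p\nu\sqrt{\phi_i}$. Now \eqref{eq:phase2} follows from
\[
\Psi_p\ge qp(p+1)\phi_{i+p},\qquad \Psi_0\le\phi_i/4+(p+1)h,\qquad \nu\le\sqrt q/4 .
\]

\emph{Step 3: combining the two bounds.} Let $X=e^{2\nu n}\sqrt{\phi_0}/T_n$ and $\psi(j)=\sqrt{h/(qj+\sqrt q)}$. We prove by strong induction that
\[
\sqrt{\phi_{n+j}}\le X+13\,\psi(j)\qquad(0\le j\le m).
\]
If $j\sqrt q\le5$, then $13^2\psi(j)^2\ge\frac{169}6h/\sqrt q\ge27h/\sqrt q$. The claim follows from \eqref{eq:phase1} and $\phi_{n+j}\le\phi_n$.

If $j\sqrt q>5$, let $p=\lfloor j/2\rfloor$. Then $p\sqrt q\ge(j\sqrt q-1)/2\ge\max\{2,(j\sqrt q+1)/3\}$ and $\psi(j-p)\le\sqrt2\,\psi(j)$. We apply \eqref{eq:phase2} with $i=n+j-p$ and get
\[
\sqrt{\phi_{n+j}}\le\tfrac12\big(X+13\sqrt2\,\psi(j)\big)+\sqrt3\,\psi(j)\le X+13\,\psi(j).
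\]
Finally take $j=m$, multiply by $\sqrt{\eta_N}$, and use $v_0^2=\|r_0\|^2+\eta_0$.
\end{proof}

The bound takes its simplest form when the penalty is constant.

\begin{corollary}\label{cor:main}
Let $\kappa\le1/4$, $2\le\beta\le1/(2\kappa)$ and $\eta_k=\eta>0$.
\begin{enumerate}
\item[(i)] If $E_N=0$, then for all $n+m=N$,
\[
\|A(\bar y_N-x^*)\|\le\frac{2\rho^n}{1+\rho^{2n}}\sqrt{\|r_0\|^2+\eta}+42\sqrt{\frac{\eta}{\beta(\kappa m+\sqrt\kappa)}} .
\]
\item[(ii)] Let $0<\theta\le1/4$, $\mathcal E>0$ and $\eta=10\,\mathcal E^2/(\theta^2\beta\kappa)$. If $N\ge1$ and $\|E_N\|\le\mathcal E$, then
\[
\|A(\bar y_N-x^*)\|\le3\rho^{(1-2\theta)N}\sqrt{\|r_0\|^2+\eta}+\frac{131}{\theta^{3/2}}\,\frac{\mathcal E}{\beta\kappa\sqrt N}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\ell=\beta\kappa\le1/2$ and $u=\beta\ge2$. Then $q=\kappa$, $e^{-2\omega}=\rho$, $\gamma\le7$ and $h\le10/\beta$. Part (i) is Theorem~\ref{thm:main} with $\zeta=0$.

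In part (ii) we have $\zeta^2\le1/320$ and $\nu\le\theta\sqrt\kappa\le\theta\omega$, so $e^{2\nu n}/T_n\le2\rho^{(1-\theta)n}$. The stability term of Theorem~\ref{thm:main} is at most $130\,\mathcal E/(\theta\beta\kappa\sqrt{m+1})$. Choose $m=\lfloor\theta N\rfloor$ and apply \eqref{eq:true}.
\end{proof}

With $m=0$ and $\eta\to0$, part (i) becomes the classical Chebyshev bound behind \cite[Theorem~2.3]{SOAB}, which is the worst-case optimum for Krylov methods in dimension larger than $N$ \cite{Gre}. To reach a relative accuracy $\epsilon$ at this rate, a penalty of order $\epsilon^2\sqrt\kappa\,\|r_0\|^2$ is already small enough.

The default choices of \cite{SOAB} are also covered. For $\beta=1$ and $\kappa\le1/2$, take $\ell=\kappa$ and $u=1+\theta$ with $0<\theta\le1$. Then Theorem~\ref{thm:main} applies with $q=\kappa/(1+\theta)$ and $h=O(1/\theta)$. The penalties $\eta_k=\lambda\|R_k\|^2$ are nondecreasing, and for them the theorem reads
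\[
v_N\le\|R_N\|\Big(\frac{e^{2\nu n}\sqrt{1+\lambda}}{T_n}+13\sqrt{\frac{h\lambda}{qm+\sqrt q}}\Big).
\]
If $E_N=0$ and $\beta\le2$, then $\|R_N\|\le\sqrt{N+1}\,\|r_0\|$. Indeed, the uniform weights have the smallest penalty, so comparing $c_k$ with them gives $\|r_{k+1}\|\le\|z_k\|\le\max_{j\le k}\|r_j\|$.

\subsection{Lower Bounds}

Both stability terms in Corollary~\ref{cor:main} already appear in dimension one.

\begin{proposition}\label{prop:lower}
Consider online RNA on $\mathbb R$ with $A=\kappa$ and $s_j=1$, and let $N\ge1$.
\begin{enumerate}
\item[(i)] Let $E_N=0$, $\eta_k=\eta>0$, $\beta\kappa\le1/2$ and $r_0=\frac12\sqrt{\eta/(\beta\kappa N)}$. Then
\[
|A(\bar y_N-x^*)|\ge\tfrac23(N+1)^{-2\beta\kappa}\,r_0=\tfrac13(N+1)^{-2\beta\kappa}\sqrt{\frac\eta{\beta\kappa N}} .
\]
\item[(ii)] For all $\beta,\mathcal E>0$, there are a point $y_0$ and perturbations with $\|E_N\|\le\mathcal E$ such that, for every choice of positive penalties,
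\[
|A(\bar y_N-x^*)|=|r_0|=\frac{\mathcal E}{\beta\kappa\sqrt N}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We use the following elementary fact. Append to a list of $k+1$ numbers one that lies at distance $\Delta$ from their mean. Then the mean moves by $\Delta/(k+2)$, and the sum of squared deviations from the mean grows by $\frac{k+1}{k+2}\Delta^2$.

(i) Let $\ell=\beta\kappa$. Let $\bar r_k$ be the mean of $r_0,\dots,r_k$, and let $\Sigma_k=\sum_{j\le k}(r_j-\bar r_k)^2$. Step 2 of the algorithm has the solution $c_k[j]=\frac1{k+1}-\frac{\bar r_k(r_j-\bar r_k)}{\eta+\Sigma_k}$. Since $r_{k+1}=(1-\ell)z_k$, we get
\[
z_k=\frac{\eta\,\bar r_k}{\eta+\Sigma_k},\qquad \bar r_k-r_{k+1}=\frac{\ell\eta+\Sigma_k}{\eta+\Sigma_k}\,\bar r_k .
\]
We claim that $0<\bar r_k\le r_0$ and $\Sigma_k\le4k\ell^2r_0^2\le\ell\eta$ for $k\le N$. This holds at $k=0$. If it holds at some $k<N$, then $0\le\bar r_k-r_{k+1}\le2\ell\bar r_k$. Hence $\Sigma_{k+1}\le\Sigma_k+4\ell^2r_0^2$, and Bernoulli's inequality gives
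\[
\bar r_k\ge\bar r_{k+1}\ge\Big(1-\frac{2\ell}{k+2}\Big)\bar r_k\ge\Big(\frac{k+1}{k+2}\Big)^{2\ell}\bar r_k .
\]
This proves the claim, and shows that $A(\bar y_N-x^*)=z_N\ge(N+1)^{-2\ell}r_0/(1+\ell)$.

(ii) Let $t=\mathcal E/(\beta\kappa\sqrt N)$. Define $y_{k+1}=\bar y_k-\beta t$, where $\bar y_k$ is the mean of $y_0,\dots,y_k$. Translate this sequence so that $\kappa(\bar y_N-x^*)=t$, and set $e_k=\kappa(\bar y_N-y_k)$. Then $r_k=t$ for all $k\le N$. Any positive penalty therefore selects the uniform weights, and online RNA generates exactly this sequence. By the fact above, $\|E_N\|^2=\kappa^2\sum_{k\le N}(y_k-\bar y_N)^2\le N\kappa^2\beta^2t^2=\mathcal E^2$.
\end{proof}

On these examples, the acceleration terms of Corollary~\ref{cor:main} (with $n=\lceil N/2\rceil$ in part (i), and fixed $\theta$ in part (ii)) are negligible once $N$ exceeds a constant times $\kappa^{-1/2}\log(1/\kappa)$. From then on, the stability term in part (ii) is sharp up to a constant, and so is the one in part (i) as long as $\log(N+1)\le1/(\beta\kappa)$.

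\subsection{Convergence Rate of Online CNA}\label{sec:cna}

We first check, by a standard truncation argument, that \eqref{eq:old} cannot certify acceleration for a moderate radius. Suppose that $p$ certifies $\mathcal C_N(C)\le1/2$ and that $\kappa N\le1/4$. Let $W=C\sqrt{N+1}\ge\|p\|_1$. All derivatives of $t\mapsto p(1-t/N)$ are bounded by $W$ on $[0,1]$. Its Taylor polynomial of degree $j=\lceil\log_2(4W)\rceil$ therefore equals $1$ at zero and is bounded by $3/4$ on $[\kappa N,1]$. The extremal property of Chebyshev polynomials then gives $\cosh(2j\operatorname{artanh}\sqrt{\kappa N})\ge4/3$. Hence
\[
\mathcal C_N(C)\le\tfrac12\qquad\text{requires}\qquad N=\Omega\Big(\frac1{\kappa\log^2(4C\sqrt{N+1})}\Big).
\]

The online scheme is much faster than this, even for $C=2$. The constraint acts as a penalty that adjusts itself to the progress of the run. Its multipliers need not be monotone, so Theorem~\ref{thm:main} does not apply, and we use Proposition~\ref{prop:conj} directly.

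\begin{theorem}\label{thm:cna}
Run online CNA with $\beta=1$ and any radius $C\ge2$, and let $\Lambda=\ln(1200/\kappa)$. For all $N\ge0$ and all perturbations,
\[
\|A(y_{N+1}-x^*)\|\le2^{-\lfloor N\sqrt\kappa/(25\Lambda)\rfloor}\,\|r_0\|+450\,\frac{C\|E_N\|}\kappa .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the multipliers are summable.} The vector $z_k$ is the point of least norm in a convex set containing $z_0,\dots,z_k$. Hence $\|z_k\|$ is nonincreasing and
\begin{equation}\label{eq:acute}
\ip{z_k}{z_j}\ge\|z_k\|^2\qquad(j\le k).
\end{equation}
Since $\|\delta_k\|<C$, Slater's condition holds. So there is $\eta_k\ge0$ such that $c_k$ minimizes $\|Rc\|^2+\eta_k\|c\|^2$ subject to $\one^Tc=1$, and $\eta_k\|c_k\|^2=\eta_kC^2$. In particular, \eqref{eq:conj} holds with $B=A$.

Let $\varepsilon=\sqrt{C^2+1}\,\|E_N\|$. As $\|w_k\|^2\le C^2+1$, we have $\|Ew_k\|\le\varepsilon$ for $k<N$. Comparing $c_{k+1}$ with $\delta_{k+1}$ and using \eqref{eq:res} gives
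\[
\|z_{k+1}\|^2+(C^2-1)\eta_{k+1}\le\|r_{k+1}\|^2\le(\|Gz_k\|+\varepsilon)^2 .
\]
Because $G^2\preceq I-A$, it follows that for $k<N$,
\begin{equation}\label{eq:sum}
\ip{z_k}{Az_k}+(C^2-1)\eta_{k+1}\le\|z_k\|^2-\|z_{k+1}\|^2+2\varepsilon\|z_k\|+\varepsilon^2 .
\end{equation}

\emph{Step 2: many multipliers are nearly equal.} Let $n=\lceil12\Lambda/\sqrt\kappa\rceil$. We claim that
\begin{equation}\label{eq:halve}
\|z_{i+2n+1}\|\le\max\{\|z_i\|/2,\ 400\,\varepsilon/\kappa\}\qquad\text{whenever }i+2n+1\le N .
\end{equation}
Suppose this fails, and rescale the problem so that $\|z_i\|=1$. Then $\|z_{i+2n+1}\|>1/2$ and $\varepsilon\le\varepsilon_0:=\kappa/400$. Let $t_k=(C^2+1)\eta_k\le2(C^2-1)\eta_k$. Summing \eqref{eq:sum} over $i\le k\le i+2n$ gives
\[
\sum_{k=i+1}^{i+2n}\big(\ip{z_k}{Az_k}+t_k\big)\le2+18n\varepsilon_0 .
\]
We can thus select $n$ of these indices for which $\ip{z_k}{Az_k}+t_k\le\alpha:=2/n+18\varepsilon_0\le3$.

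Let $p=\lceil\log_2n\rceil$. Since $\Lambda\ge7$, we have
\[
p\le\log_2(26\Lambda/\sqrt\kappa)\le\log_2\Lambda+\frac{\Lambda}{2\ln2}\le1.2\,\Lambda .
\]
Cover $[0,3]$ by $[0,\varepsilon_0]$ and by consecutive intervals whose endpoints have ratio $1+\frac1{2p}$. As $\ln(3/\varepsilon_0)=\Lambda$ and $\ln(1+\frac1{2p})\ge\frac1{3p}$, this takes at most $2+3p\Lambda\le4\Lambda^2$ intervals. Some interval therefore contains $t_k$ for all $k$ in a set $J$ of $n'$ selected indices, where $n/(4\Lambda^2)\le n'\le n$. Write its left endpoint as $(C^2+1)\eta$.

\emph{Step 3: approximate conjugacy on $J$.} For $j,k\in J$, define
\[
\Gamma_{kj}=\ip{z_k}{Az_j}+\eta\ip{w_k}{w_j},\qquad F_{kj}=(\eta_k-\eta)\ip{w_k}{w_j}.
\]
The matrix $\Gamma$ is positive semidefinite, with diagonal entries at most $\alpha$. By \eqref{eq:conj}, $|\Gamma_{kj}+F_{kj}|\le\varepsilon_0$ for $j<k$. Let $\mathcal T(F)$ be the symmetric matrix with zero diagonal that agrees with $F$ below the diagonal. Then
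\[
\|\Gamma\|\le\alpha+\|\mathcal T(F)\|+n'\varepsilon_0 .
\]
If the chosen interval is $[0,\varepsilon_0]$, then $|F_{kj}|\le\varepsilon_0$, so $\|\mathcal T(F)\|\le n'\varepsilon_0$.

Otherwise, $0\le\eta_k-\eta\le\eta/(2p)$ on $J$. The matrix with entries $\eta\ip{w_k}{w_j}$ lies between $0$ and $\Gamma$ in the semidefinite order, so $\|F\|\le\|\Gamma\|/(2p)$. We now use the classical dyadic bound for triangular truncation (see \cite{KP}). Splitting $J$ into an earlier and a later half gives
\[
\mathcal T(F)=\begin{bmatrix}\mathcal T(F_{11})&0\\0&\mathcal T(F_{22})\end{bmatrix}+\begin{bmatrix}0&F_{21}^T\\F_{21}&0\end{bmatrix}.
\]
By induction, $\|\mathcal T(F)\|\le\lceil\log_2n'\rceil\,\|F\|\le\|\Gamma\|/2$.

In both cases, $\|\Gamma\|\le2\alpha+2n'\varepsilon_0\le4/n+38n'\varepsilon_0$. On the other hand, \eqref{eq:acute} gives
\[
n'\|\Gamma\|\ge\one^T\Gamma\one\ge\kappa\Big\|\sum_{k\in J}z_k\Big\|^2\ge\frac{\kappa n'^2}4 .
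\]
Together these imply $(\frac14-\frac{38}{400})\kappa nn'\le4$, so $\kappa nn'\le26$. But $\kappa nn'\ge\kappa n^2/(4\Lambda^2)\ge36$. This contradiction proves \eqref{eq:halve}.

\emph{Step 4: conclusion.} We have $2n+1\le25\Lambda/\sqrt\kappa$ and $z_0=r_0$. Iterating \eqref{eq:halve} and using the monotonicity of $\|z_k\|$ gives
\[
\|z_N\|\le2^{-\lfloor N\sqrt\kappa/(25\Lambda)\rfloor}\|r_0\|+400\,\varepsilon/\kappa .
\]
By \eqref{eq:res}, $\|A(y_{N+1}-x^*)\|\le\|z_N\|+C\|E_N\|$. The result follows from $\varepsilon\le1.12\,C\|E_N\|$.
\end{proof}

The stability term has the order that \eqref{eq:old} gives for plain gradient descent, and no product of weight matrices appears. We do not know whether the factor $\Lambda$ can be removed.

\section{Consequences for First-Order Methods}

We now take $g(y)=y-\nabla f(y)/L$, where $f$ is twice differentiable with $\mu I\preceq\nabla^2f\preceq LI$ and $\kappa=\mu/L\le1/4$. Then $A=\nabla^2f(x^*)/L$.

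\subsection{Bounded Perturbations}

Let $f$ be quadratic, and suppose that each gradient carries an error of norm at most $\sigma$. Corollary~\ref{cor:main}(ii) applies with $\mathcal E=\sigma\sqrt{N+1}/L$. For $\theta=1/4$ it gives
\[
\|\nabla f(\bar y_N)\|\le3\rho^{N/2}L\sqrt{\|r_0\|^2+\eta}+O\Big(\frac\sigma{\beta\kappa}\Big).
\]
Errors therefore do not accumulate with $N$, and the mixing parameter sets the level at which the method can stall. By Proposition~\ref{prop:lower}(ii), a bounded $\beta$ amplifies the worst perturbations of a given spectral norm by $1/\kappa$, whatever the penalty. For $\beta=1/(2\kappa)$ the level is $O(\sigma)$. No method can guarantee less than $\sigma$, since a constant error cannot be distinguished from a linear term in $f$.

\subsection{Nonlinear Perturbations}\label{sec:smooth}

Suppose now that gradients are exact and that $\nabla^2f$ is $M$-Lipschitz. In this setting, \cite[Proposition~4.3]{SOAB} obtains the optimal rate in a limit where $N$ is fixed, $y_0\to x^*$ and $\lambda\to0$. To get a bound for all $N$ with a fixed $\lambda$, we penalize each weight in proportion to its residual:
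\begin{equation}\label{eq:scaled}
\eta_k=\lambda,\qquad s_j=\|r_j\| .
\end{equation}
This multiplies the diagonal of $R_k^TR_k$ by $1+\lambda$, a damping proposed by Hamilton and Pulay \cite{HP}. If some $r_j$ vanishes, the method stays at $y_j=x^*$.

\begin{theorem}\label{thm:smooth}
Let $0<\theta\le1/2$ and $0<\lambda\le\theta\sqrt\kappa/40$. Run online RNA with $\beta=2$ and \eqref{eq:scaled}. If
\[
M\|\nabla f(y_0)\|\le\tfrac1{15}\,\theta\sqrt\lambda\,\kappa^{3/4}\mu^2,
\]
then $\|\nabla f(y_{N+1})\|\le3\rho^{(1-\theta)N}\|\nabla f(y_0)\|$ for all $N\ge0$.
\end{theorem}

\begin{proof}
Take $\ell=2\kappa$ and $u=2$, so that $q=\kappa$, $h\le5$ and $\|I-B\|\le1$. Let $H=M/(2L\kappa^2)$. Taylor's formula gives $\|e_j\|\le\frac M{2L}\|y_j-x^*\|^2$. By strong convexity,
\begin{equation}\label{eq:quad}
\|e_j\|\le H\min\{\|r_j\|^2,\ \|A(y_j-x^*)\|^2\}.
\end{equation}
The assumption on $y_0$ reads $H\|r_0\|\le\theta\sqrt\lambda\,\kappa^{3/4}/30\le1/60$.

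We prove $\|r_{N+1}\|\le3\rho^{(1-\theta)N}\|r_0\|$ by strong induction on $N$. We may assume that $r_0,\dots,r_{N+1}$ are nonzero. The induction hypothesis gives
\[
\sum_{j\le N}\|r_j\|^2\le\Big(1+\frac9{1-\rho}\Big)\|r_0\|^2\le\frac{10\|r_0\|^2}{\sqrt\kappa}.
\]
By \eqref{eq:quad} and the Cauchy--Schwarz inequality, $\|Ec\|\le H(\sum_{j\le N}\|r_j\|^2)^{1/2}\,|c|$ on $\mathbb R^{N+1}$. So \eqref{eq:zeta} holds with $\zeta^2=\theta^2\kappa/90$, and $\nu\le\theta\sqrt\kappa/4\le1/16$.

Let $k\le N$. By \eqref{eq:true}, $\|A(y_{k+1}-x^*)\|\le1.01\,v_k$. Also $v_k\le v_0=\sqrt{1+\lambda}\,\|r_0\|\le1.01\|r_0\|$. With \eqref{eq:quad}, this yields
\begin{equation}\label{eq:next}
s_{k+1}=\|r_{k+1}\|\le1.01\,v_k\,(1+1.01Hv_k)\le1.1\,v_k .
\end{equation}
This settles the case $N=0$. It also gives $hs_{k+1}^2\le6.05\,\lambda\phi_k\le t\phi_k$, where $t=\theta\sqrt\kappa/6\le1/24$.

We now apply Proposition~\ref{prop:cheb}. First, $\Phi_0\le(1+t)\phi_0$. For $1\le k\le N$, inequality \eqref{eq:A} gives $(1-t-\nu)\chi_k^2\le(1+\nu)\Phi_{k-1}$, so $\chi_k\le1.1\sqrt{\Phi_{k-1}}$. Then \eqref{eq:B} gives
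\[
\Phi_k\le(1+4.4\,\nu+4.84\,t)\,\Phi_{k-1}\le e^{2\theta\omega}\,\Phi_{k-1}.
\]
Hence $\chi_N\le1.1\,e^{\theta\omega N}\sqrt{\phi_0}$. Since $T_N\ge\rho^{-N}/2$, we get $v_N\le2.2\,\rho^{(1-\theta)N}v_0$. By \eqref{eq:next}, $\|r_{N+1}\|\le3\rho^{(1-\theta)N}\|r_0\|$.
\end{proof}

For $\lambda=\theta\sqrt\kappa/40$, it suffices that $M\|\nabla f(y_0)\|\le\theta^{3/2}\kappa\mu^2/100$. Up to a factor of order $\theta^{3/2}\kappa$, this is the usual region of quadratic convergence of Newton's method. When $f$ is quadratic, the theorem holds from every starting point: one fixed $\lambda$ of order $\sqrt\kappa$ gives a near-Chebyshev rate down to any accuracy.

\end{document}
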